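# Exponential Lower Bounds on Extended Formulations for Stochastic Unit Commitment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-generator unit commitment problem has compact extended formulations both on a deterministic horizon and on a scenario tree. The deterministic formulation keeps the generation amounts continuous and allows the ramp limit to vary over time. The stochastic formulation of Guan, Pan, and Zhou enumerates a grid of generation levels, which is small because their ramp limit is constant. We ask whether this grid can be avoided, and we show that it cannot.

With time-varying ramp limits, there are scenario trees with $N$ nodes and one branching node on which every linear or second-order cone formulation of the convex hull has size $2^{\Omega(\sqrt N)}$, although linear optimization takes polynomial time. The dependence on the grid is essentially determined. With $R$ generation levels, size linear in $R$ per node suffices, and size $R^{1-o(1)}$ can be necessary on a tree with $O(\log^4R)$ nodes. With $k$ distinct ramp limits, the worst-case size lies between $N^{k-o(1)}$ and $O(N^{k+1})$. When spinning reserve is modeled, an arbitrarily small perturbation of a constant ramp limit raises the minimum size from $O(N)$ to $2^{\Omega(\sqrt N)}$.

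## 1 Introduction

Unit commitment (UC) schedules the on/off status and the output of generators subject to capacity, ramping, and minimum-up/-down time restrictions. System-level models contain one copy of the single-generator (single-UC) feasible set per unit, so the convex hull of this set has been studied extensively. Minimum-up/-down times are treated in [17], ramping in [5, 6, 19], and multistage stochastic models in [15].

For a deterministic horizon of $T$ periods, a dynamic program over online intervals was given in [9]. It leads to extended formulations of size $O(T^3)$ [10, 12] and, for convex costs, to an exact perspective formulation [1]. These constructions use only the fact that the outputs on an online interval form a polytope with $O(T)$ inequalities. They therefore allow the ramp limit to change over time, as it does when periods have unequal lengths [16].

For a scenario tree, Guan, Pan, and Zhou [10] take a different route. They restrict the output to a finite grid, generated from the output bounds by multiples of the ramp limit, and dualize a dynamic program on this grid. A similar enumeration of vertex values is used for network-type mixed-integer sets in [4]. When the ramp limit varies, the grid can have exponentially many points. This is equally true on a path, where the interval formulation bypasses the grid. It is thus natural to ask whether some formulation bypasses the grid on a tree.

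We give a negative answer, even for *fans*, i.e., trees with a single branching node. The results are organized as follows.

1. In Section 2, we show that linear optimization on a fan takes polynomial time for arbitrary ramp limits. We also give the upper bounds against which the lower bounds are measured.
2. In Section 3, we prove a lower bound of $2^{\Omega(\sqrt N)}$ for linear and second-order cone formulations. We show that it is nearly tight in the number of generation levels and in the number of distinct ramp limits.
3. In Section 4, we add spinning reserve and obtain the same exponential bound with ramp limits that are arbitrarily close to constant.

To our knowledge, these are the first superpolynomial lower bounds for a single-UC polytope. The closest result is that of Rothvoss [18] for the matching polytope, which also combines easy optimization with large extension complexity. The rectangle covering method of Yannakakis [20], which succeeds for NP-hard problems [8, 11], gives only a polynomial bound for matchings. Our proof uses that method and is elementary. We know of no earlier polytope with polynomial time linear optimization and a superpolynomial rectangle covering number; see [13] for a discussion of this parameter. Lemma 1 below adapts the induction of Kaibel and Weltge [11]. The new ingredients are Lemma 2 and its realization by ramping constraints.

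## 2 Stochastic Single-UC with Time-Varying Ramp Limits

We use the model of [10, Section 4], with the ramp limit allowed to depend on the period. The scenario tree has $N$ nodes and $T$ periods. Node $m$ has period $t(m)$ and parent $m^-$. The set $\mathcal H_d(m)$ consists of $m$ and its descendants at most $d-1$ periods later.

The generator has minimum-up and minimum-down times $L$ and $\ell$, output bounds $\underline C$ and $\overline C$, start-up/shut-down limit $\overline V$, and ramp limits $V_t>0$. We assume $0<\underline C\le\overline V\le\overline C$. The variables $x_m$, $y_m$, and $u_m$ are the output, the status, and the start-up indicator. Before the root we set $x=y=0$. Let $\mathcal W$ be the set of $(x,y,u)$ with $y,u$ binary such that, for every node $m$,

$$
\begin{aligned}
&y_m-y_{m^-}\le y_k\ \ (k\in\mathcal H_L(m)),\qquad y_{m^-}-y_m\le 1-y_k\ \ (k\in\mathcal H_\ell(m)),\\
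&y_m-y_{m^-}\le u_m\le\min\{y_m,\,1-y_{m^-}\},\qquad \underline Cy_m\le x_m\le\overline Cy_m,\\
&x_m-x_{m^-}\le V_{t(m)}y_{m^-}+\overline V(1-y_{m^-}),\\
&x_{m^-}-x_m\le V_{t(m)}y_m+\overline V(1-y_m).
\end{aligned}\tag{1}
$$

Since $\mathcal W$ is a finite union of polytopes, $P=\operatorname{conv}(\mathcal W)$ is a polytope whose extreme points lie in $\mathcal W$.

The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear system that projects onto $P$. Equivalently, it is the least $\nu$ such that $P$ is an affine image of

$$(K_1\times\dots\times K_\nu)\cap\mathcal A,\tag{2}$$

where $\mathcal A$ is an affine subspace and each $K_i$ is a half-line. We write $\operatorname{soc}(P)$ for the least $\nu$ when each $K_i$ may also be a second-order cone of any dimension.

A fan consists of a *trunk* from the root to a node $r$, together with paths below $r$, called *branches*. We write $[n]=\{1,\dots,n\}$, and all logarithms have base 2.

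### 2.1 An Optimality Condition and a Polynomial Time Algorithm

On a fan, each objective has its own short list of relevant values of $x_r$.

**Proposition 1.** *On a fan with rational data, any linear function can be minimized over $P$ in polynomial time.*

*Proof.* Suppose $y_r=1$. The connected set of online nodes containing $r$ consists of a final segment of the trunk and an initial segment, possibly empty, of each branch. The fan has at most $2N$ such segments in total.

For each segment, let $\varphi(X)$ be the least cost of its outputs given $x_r=X$, subject to any start-up or shut-down limit at its far end. For an empty segment this only imposes $\underline C\le X\le\overline V$. Starting from the far end, $\varphi$ is computed by $O(T)$ operations of three kinds:

- adding a linear function;
- restricting to an interval;
- replacing $\psi$ by $x\mapsto\min\{\psi(x'):|x'-x|\le V_t\}$.

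The last operation shifts the decreasing part of a convex function to the left, shifts the increasing part to the right, and inserts one flat piece. Hence $\varphi$ is convex and piecewise linear with $O(T)$ breakpoints, counting the ends of its domain, and it is computable in polynomial time.

Let $Z$ be the set of all these $O(NT)$ breakpoints. For fixed $(y,u)$ with $y_r=1$, the optimal cost given $x_r$ is a constant plus a sum of functions $\varphi$. Such a sum attains its minimum in $Z$. Thus some optimal solution has $x_r\in Z\cup\{0\}$.

Now enumerate $x_r$ and the period in which the status at $r$ began. The trunk and the branches become independent deterministic problems. Each is a shortest path problem over online intervals, as in [9], whose arc lengths are values of linear programs. ∎

### 2.2 Two Extended Formulations

A grid that serves all objectives at once is

$$\mathcal Q=[\underline C,\overline C]\cap\Big\{c+\sum_{t=2}^Ti_tV_t:\ c\in\{\underline C,\overline V,\overline C\},\ i_t\in\{0,\pm1,\pm2\}\Big\}.$$

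We have $|\mathcal Q|\le 5^T$. If the ramp limits take $k$ distinct values, then $|\mathcal Q|\le3(4T+1)^k$. The formulation of [10] is quadratic in the size of the grid, and a small modification makes it linear.

**Proposition 2.** *On every scenario tree, $\operatorname{xc}(P)=O(N(L|\mathcal Q|+\ell))$.*

*Proof.* At an extreme point, join adjacent online nodes whose ramp constraint is tight. Each resulting component contains a node with output $\underline C$, $\overline V$, or $\overline C$, since otherwise it could be shifted up and down. A path in the tree has at most two edges between any two consecutive periods. Hence all online outputs lie in $\mathcal Q$.

Following [10, 14], use states $(q,d)$ with $q\in\mathcal Q$, $d\in[L]$, and states $(\mathrm{off},d)$ with $d\in[\ell]$. Here $d$ is the truncated duration of the current status. The transitions at node $m$ are:

- $(q,d)\to(q',\min\{d+1,L\})$ for $|q-q'|\le V_{t(m)}$;
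- $(\mathrm{off},d)\to(\mathrm{off},\min\{d+1,\ell\})$;
- $(q,L)\to(\mathrm{off},1)$ and $(\mathrm{off},\ell)\to(q,1)$ for $q\le\overline V$.

Put a nonnegative weight on each transition. At the root, weight one leaves $(\mathrm{off},\ell)$ and no weight leaves any other state. At any other node $m$, the weight leaving a state equals the weight entering it at $m^-$. Sampling transitions down the tree in proportion to their weights expresses every solution as a convex combination of feasible schedules. Since $(x,y,u)$ is linear in the weights, this is an extended formulation of $P$.

For fixed $m$ and $d$, the weights of the first kind enter only through their row sums $\alpha(q)$ and column sums $\beta(q')$. Nonnegative vectors $\alpha,\beta$ with equal totals arise in this way if and only if, for all $q\in\mathcal Q$,

$$\sum_{q'\le q}\alpha(q')\le\sum_{q'\le q+V_{t(m)}}\beta(q'),\qquad \sum_{q'\le q}\beta(q')\le\sum_{q'\le q+V_{t(m)}}\alpha(q').$$

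Necessity is clear, and sufficiency follows by matching the two masses in increasing order. Replacing these weights by $\alpha$ and $\beta$ gives the stated size. ∎

Alternatively, one can enumerate shut-down times.

**Proposition 3.** *On a fan that branches at its root, $\operatorname{xc}(P)\le2^{O(\sqrt{N\log N})}$.*

*Proof.* Let there be $S$ branches, so that $ST\le2N$. We may assume $L,\ell\le T$. Partition $\mathcal W$ by $y_r$ and, if $y_r=1$, by the last period of the initial online interval in each scenario. This gives at most $T^S+1$ classes.

Each nonempty class is the product of a polytope with $O(N)$ inequalities and of deterministic single-UC sets with some initial periods fixed offline. Its convex hull therefore has a formulation of polynomial size [10, 12]. The size of a formulation for the convex hull of a union is, up to a constant factor, at most the sum of the sizes [2]. Together with Proposition 2, this gives $\operatorname{xc}(P)\le N^{O(1)}\min\{T^S,5^T\}$. Finally, $\min\{S\log T,\,T\log5\}=O(\sqrt{ST\log T})$. ∎

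## 3 Lower Bounds for Stochastic Single-UC

The hard inequalities have a simple physical meaning. Select $n$ branches and prescribe a ramping pattern on each, so that the patterns require $x_r$ to lie in $n$ disjoint intervals. At most one selected branch can then be online and follow its pattern. We first isolate the combinatorial structure of these inequalities.

### 3.1 A Covering Bound

Fix $n\ge1$ and a prime $p\ge11$, and put

$$\Gamma(n,p)=2^{\,n-2n/\log(p/2)-1}.$$

Consider the $p^2$ points and the $p^2$ nonvertical lines of the plane $\mathbb F_p^2$. There are $p^3$ incidences, and two distinct points lie on at most one common line. For a tuple of lines $a=(a_1,\dots,a_n)$ and a tuple of points $b=(b_1,\dots,b_n)$, let

$$\operatorname{miss}(a,b)=\{j:b_j\notin a_j\}.$$

Call $(a,b)$ *incident* if this set is empty.

**Lemma 1.** *Let $J\subseteq[n]$. Let $A$ be a set of line tuples and $B$ a set of point tuples, such that $\operatorname{miss}(a,b)\ne\{j\}$ for all $a\in A$, $b\in B$, and $j\in J$. Then $A\times B$ contains at most $p^{3n}(2/p)^{|J|}$ incident pairs.*

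*Proof.* We use induction on $n$, the case $n=0$ being trivial. Put $J'=J\setminus\{n\}$ and $f=p^{3(n-1)}(2/p)^{|J'|}$.

Suppose $\Lambda$ is a set of lines, $\Pi$ is a set of points, and every point of $\Pi$ lies on every line of $\Lambda$. Define

$$A_\Lambda=\{a':(a',\lambda)\in A\text{ for some }\lambda\in\Lambda\},\qquad B_\Pi=\{b':(b',s)\in B\text{ for some }s\in\Pi\}.$$

These sets satisfy the hypothesis for $J'$. Therefore

$$A_\Lambda\times B_\Pi\text{ contains at most }f\text{ incident pairs.}\tag{3}$$

If $n\notin J$, summing (3) over the $p^3$ incidences gives the required bound $p^3f$.

Now let $n\in J$. For an incident pair $e=(a',b')$ of length $n-1$, put $\Lambda(e)=\{\lambda:(a',\lambda)\in A\}$ and $\Pi(e)=\{s:(b',s)\in B\}$. Let $E$ be the set of those $e$ for which both sets are nonempty.

Because $n\in J$, every point of $\Pi(e)$ lies on every line of $\Lambda(e)$. For $e\in E$, one of the two sets is therefore a singleton. The number of incident pairs in $A\times B$ is thus

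$$\sum_{e\in E}|\Lambda(e)|\,|\Pi(e)|\le\sum_{e\in E}|\Lambda(e)|+\sum_{e\in E}|\Pi(e)|.$$

Fix a line $\lambda$. Every $e\in E$ with $\lambda\in\Lambda(e)$ belongs to $A_{\{\lambda\}}\times B_\Pi$, where $\Pi$ is the set of all points of $\lambda$. By (3) there are at most $f$ such pairs, so the first sum on the right is at most $p^2f$. The same argument with a fixed point bounds the second sum. The total is at most $2p^2f=p^{3n}(2/p)^{|J|}$. ∎

For distinct $\sigma,\zeta\in\{\pm1\}^n$, let $\operatorname{top}(\sigma,\zeta)$ be the largest index at which they differ. A *row* is a pair $(\sigma,a)$ of a sign vector and a line tuple. A *column* is a pair $(\zeta,b)$ of a sign vector and a point tuple. A row and a column form

- a *good* pair if $\sigma=\zeta$ and $(a,b)$ is incident;
- a *bad* pair if $\sigma\ne\zeta$ and $\operatorname{miss}(a,b)=\{\operatorname{top}(\sigma,\zeta)\}$.

A *rectangle* is the product of a set of rows and a set of columns.

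**Lemma 2.** *At least $\Gamma(n,p)$ rectangles without bad pairs are needed to cover all good pairs.*

*Proof.* There are $2^np^{3n}$ good pairs. Put $\tau=\lfloor2n/\log(p/2)\rfloor$, so that $(2/p)^{\tau+1}\le4^{-n}$. It suffices to show that a rectangle $\mathcal R\times\mathcal C$ without bad pairs contains at most $2^{\tau+1}p^{3n}$ good pairs. For $(\zeta,b)\in\mathcal C$, define

$$J(\zeta,b)=\{\operatorname{top}(\zeta,\zeta'):(\zeta',b)\in\mathcal C,\ \zeta'\ne\zeta\}.$$

We count the good pairs in two groups.

(1) *Columns with $|J(\zeta,b)|\le\tau$.* Fix $b$. Encode each $\zeta$ with $(\zeta,b)\in\mathcal C$ by listing $\zeta_k$ for $k\in J(\zeta,b)$, in decreasing order of $k$. An index $k$ lies in $J(\zeta,b)$ exactly when both signs occur in position $k$ among the encoded vectors that agree with $\zeta$ above $k$.

Hence, if two encoded vectors have $\operatorname{top}(\zeta,\zeta')=j$, their sets $J$ agree above $j$ and both contain $j$. Their words agree before the letter for $j$ and differ at that letter. The code is therefore prefix-free, and it has at most $2^\tau$ words of length at most $\tau$. Summing over the incident pairs $(a,b)$, this group contains at most $2^\tau p^{3n}$ good pairs.

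(2) *Columns with $|J(\zeta,b)|>\tau$.* Fix $\sigma$ and a set $J$ with $|J|>\tau$. Let

$$A=\{a:(\sigma,a)\in\mathcal R\},\qquad B=\{b:(\sigma,b)\in\mathcal C,\ J(\sigma,b)=J\}.$$

Suppose $\operatorname{miss}(a,b)=\{j\}$ with $a\in A$, $b\in B$, and $j\in J$. Then some $(\zeta',b)\in\mathcal C$ has $\operatorname{top}(\sigma,\zeta')=j$, and it forms a bad pair with $(\sigma,a)$. This is excluded, so Lemma 1 applies, and $A\times B$ has at most $4^{-n}p^{3n}$ incident pairs. There are at most $4^n$ choices of $(\sigma,J)$, so this group contains at most $p^{3n}$ good pairs. ∎

The linear part of the next lemma is the argument of [20]. The conic part uses the fact that second-order cones have few kinds of faces, an idea also exploited in [7].

**Lemma 3.** *Let $P$ be a polytope. Suppose each row is assigned a point of $P$, and each column an affine function that is nonnegative on $P$. Suppose the function is positive at the point for every good pair and zero for every bad pair. Then*

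$$\operatorname{xc}(P)\ge\Gamma(n,p),\qquad\operatorname{soc}(P)\ge\frac{\Gamma(n,p)}{7n\log p}.\tag{4}$$

*Proof.* Take a formulation (2), with $K=K_1\times\dots\times K_\nu$. For each row choose a preimage $z\in K\cap\mathcal A$ of its point. For each column, regard its function $g$ as a function on $\mathcal A$.

The zero set of $g$ in $K\cap\mathcal A$ is convex, and it is nonempty because every column occurs in a bad pair. Let $F=F_1\times\dots\times F_\nu$ be the smallest face of $K$ containing it. Some zero $z^0$ lies in the relative interior of $F$. If $z\in F\cap\mathcal A$, then $z^0+\varepsilon(z^0-z)\in K\cap\mathcal A$ for small $\varepsilon>0$, which forces $g(z)=0$. Thus $g(z)>0$ if and only if $z_i\notin F_i$ for some $i$.

Fix $i$. The pairs with $z_i\ne0$ and $F_i=\{0\}$ form one rectangle. If $K_i$ is a half-line, these are all the pairs with $z_i\notin F_i$.

If $K_i$ is a second-order cone, the only remaining case is that $F_i$ is an extreme ray and $z_i$ spans a different ray. There are fewer than $p^{3n}$ rows. Give distinct binary labels of length $\lceil3n\log p\rceil$ to the rays spanned by the rows' nonzero vectors $z_i$, and give one further label to all other rays. For each position and each bit value, take the rows whose label has that bit and the columns whose label has the opposite bit. These rectangles cover exactly the remaining case. In total, $K_i$ needs at most $2\lceil3n\log p\rceil+1\le7n\log p$ rectangles.

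All these rectangles avoid the bad pairs, and together they cover the good pairs. Lemma 2 gives (4). ∎

### 3.2 A Family of Valid Inequalities

Consider a fan with $np^2$ branches, indexed by pairs $(j,s)$ with $j\in[n]$ and $s\in\mathbb F_p^2$. Let $y[j,s]$ denote the status at the first node of branch $(j,s)$.

**Proposition 4.** *Suppose that for each $\zeta\in\{\pm1\}^n$ and each branch $(j,s)$ there is an affine function $h_{\zeta js}$, nonnegative on $\mathcal W$, with the following properties.*

*(A) For each $\zeta$ there are pairwise disjoint intervals $I_1(\zeta),\dots,I_n(\zeta)$ such that, on $\mathcal W$, the conditions $h_{\zeta js}=0$ and $y[j,s]=1$ imply $x_r\in I_j(\zeta)$.*

*(B) For each $\sigma\in\{\pm1\}^n$ and each set $Y$ of branches, there is a point of $\mathcal W$ with $y[j,s]=1$ exactly for $(j,s)\in Y$, at which $h_{\zeta js}=0$ whenever $(j,s)\notin Y$ or $\operatorname{top}(\sigma,\zeta)=j$.*

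*Then (4) holds.*

*Proof.* To the column $(\zeta,b)$ assign

$$g=1-\sum_{j=1}^ny[j,b_j]+M\sum_{j=1}^nh_{\zeta jb_j}.$$

At a point of $\mathcal W$ where the last sum vanishes, (A) shows that at most one $y[j,b_j]$ equals one. Since $P$ has finitely many extreme points, $g\ge0$ on $P$ for sufficiently large $M$.

To the row $(\sigma,a)$ assign the point given by (B) for $Y=\{(j,s):s\notin a_j\}$. At this point, $y[j,b_j]=1$ exactly for $j\in\operatorname{miss}(a,b)$. For both good and bad pairs, (B) makes every $h_{\zeta jb_j}$ vanish. Hence $g=1$ for good pairs and $g=0$ for bad pairs, and Lemma 3 applies. ∎

We build the functions $h_{\zeta js}$ from two kinds of terms. For a node $m$ and a sign $\epsilon\in\{\pm1\}$, let

$$\kappa_m=2u_m+y_{m^-}-y_m,\qquad D_m(\epsilon)=V_{t(m)}y_m+\epsilon(x_m-x_{m^-})+\overline C\kappa_m.$$

On $\mathcal W$ we have $\kappa_m=|y_m-y_{m^-}|$ and $D_m(\epsilon)\ge0$. Both vanish when $m$ and $m^-$ are offline. When both nodes are online, $D_m(\epsilon)=0$ means that $x_m=x_{m^-}-\epsilon V_{t(m)}$.

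**Theorem 1.** *Consider a fan with $np^2$ branches whose branching node lies in period $L$. Suppose the periods $L+1,\dots,T$ split into consecutive nonempty blocks $\mathcal T_0,\dots,\mathcal T_{n+1}$ whose totals $\omega_k=\sum_{t\in\mathcal T_k}V_t$ satisfy*

$$\omega_k>\omega_0+\dots+\omega_{k-1}\quad(1\le k\le n+1),\qquad \omega_0+\dots+\omega_{n+1}\le\overline V-\underline C.$$

*Then $\operatorname{xc}(P)\ge\Gamma(n,p)$ and $\operatorname{soc}(P)\ge\Gamma(n,p)/(7n\log p)$.*

*Proof.* Given $\zeta$ and $j$, put $\epsilon_j=-\zeta_j$, $\epsilon_k=\zeta_k$ for $j<k\le n$, and $\epsilon_{n+1}=1$. Let $m_t$ be the node of branch $(j,s)$ in period $t$, and define

$$h_{\zeta js}=(1-y_r)+\sum_{t=L+2}^T\kappa_{m_t}+(x_{m_T}-\underline Cy_{m_T})+\sum_{k=j}^{n+1}\sum_{t\in\mathcal T_k}D_{m_t}(\epsilon_k).$$

Every term is nonnegative on $\mathcal W$. Since $j\ge1$ and $L+1\in\mathcal T_0$, no term penalizes a shut-down at the first node of the branch.

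We first verify (A). If $h_{\zeta js}=0$ and $y[j,s]=1$, then $r$ and the whole branch are online, and $x_{m_T}=\underline C$. Tracing the tight ramps backward, the output at the end of $\mathcal T_{j-1}$ is

$$c_j=\underline C+\omega_{n+1}+\sum_{k=j+1}^n\zeta_k\omega_k-\zeta_j\omega_j.$$

Hence $x_r\in I_j(\zeta):=[c_j-\rho_j,\,c_j+\rho_j]$, where $\rho_j=\omega_0+\dots+\omega_{j-1}$. For $i<j$, the difference $c_i-c_j$ equals $2\zeta_j\omega_j$ plus a signed sum of $\omega_i,\dots,\omega_{j-1}$. Therefore

$$|c_i-c_j|\ge2\omega_j-(\rho_j-\rho_i)>\rho_i+\rho_j,$$

and the intervals are disjoint.

We next verify (B). Keep the generator online along the trunk at the constant output

$$X=\underline C+\omega_{n+1}+\sum_{k=1}^n\sigma_k\omega_k\in[\underline C,\overline V].$$

Keep every branch outside $Y$ offline. This is feasible because the trunk has $L$ periods and $X\le\overline V$.

On a branch in $Y$, hold the output constant during $\mathcal T_0$. Change it by $-\sigma_kV_t$ in each period $t\in\mathcal T_k$ for $k\in[n]$, and by $-V_t$ in each period of $\mathcal T_{n+1}$. Until the last block, the output stays within $\omega_1+\dots+\omega_n$ of $\underline C+\omega_{n+1}$, and hence in $[\underline C,\overline V]$. In the last block it descends from $\underline C+\omega_{n+1}$ to $\underline C$.

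At this point of $\mathcal W$, $h_{\zeta js}=0$ on every offline branch. If $\operatorname{top}(\sigma,\zeta)=j$, then $\epsilon_k=\sigma_k$ for $j\le k\le n$, so $h_{\zeta js}=0$ on an online branch $(j,s)$ as well. Proposition 4 completes the proof. ∎

### 3.3 The Size of Optimal Extended Formulations

**Theorem 2.**

*(a) For every fixed generator with $\underline C<\overline V$, there are fans and ramp limits for which $\operatorname{xc}(P)\ge\operatorname{soc}(P)\ge2^{\Omega(\sqrt N)}$.*

*(b) For every sufficiently large power of two $R$, there is a fan with $O(\log^4R)$ nodes and integer data in $[1,R]$ for which*

$$R^{1-O(1/\log\log R)}\le\operatorname{soc}(P)\le\operatorname{xc}(P)\le O(R\log^4R).$$

*(c) Fix $k$, $L$, and $\ell$. If the ramp limits take at most $k$ values, then $\operatorname{xc}(P)=O(N^{k+1})$ on every tree. There are such instances on fans with $\operatorname{soc}(P)\ge N^{k-o(1)}$.*

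*Proof.* (a) Use one-period blocks with $\omega_j=2^{j-n-2}(\overline V-\underline C)$, and take $p=37$. Then $N=L+37^2n(n+2)$ and $\Gamma(n,37)\ge2^{n/2-1}$.

(b) Let $R=2^{n+2}$, $\underline C=1$, $\overline V=\overline C=R$, and $L=\ell=1$. Use one-period blocks with $\omega_j=2^j$, and take a prime $p\in[n,2n]$. Then $N=O(n^4)$ and $\log\Gamma(n,p)=n-O(n/\log n)$. The upper bound follows from Proposition 2, because $|\mathcal Q|\le R$.

(c) The upper bound follows from Proposition 2 and $|\mathcal Q|\le3(4T+1)^k$. For the lower bound, let $n+2=kd$ with $d$ large, $\underline C=1$, and $\overline V=\overline C=2^{kd}$. Write each block index as $j=id+i'$ with $0\le i<k$ and $0\le i'<d$. Let $\mathcal T_j$ consist of $2^{i'}$ periods with ramp limit $2^{id}$, and use limit 1 on the trunk.

Then $\omega_j=2^j$, only $k$ limits occur, and $T=L+k(2^d-1)$. Take a prime $p$ with $\log p=\sqrt d+O(1)$. This gives $N=2^{d+O(\sqrt d)}$ and $\Gamma(n,p)=2^{kd-O(\sqrt d)}$. ∎

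**Remark 1.** For $L=1$, the fans in (a) branch at the root. By Proposition 3, the exponent in (a) is optimal for such fans up to a factor $O(\sqrt{\log N})$. By (b), no formulation has size $N^{O(1)}|\mathcal Q|^{1-\varepsilon}$ on all instances, for any fixed $\varepsilon>0$.

**Remark 2.** For any generation cost, the convex hull of its epigraph over $\mathcal W$ projects onto $P$. The lower bounds therefore hold with piecewise linear and quadratic costs. In particular, the exact formulation of [1] has no polynomial size second-order cone counterpart on scenario trees with time-varying ramp limits.

## 4 Stochastic Single-UC with Spinning Reserve

The ramp limits in Section 3 have very different magnitudes. This is unnecessary once spinning reserve is modeled in the usual way (see, e.g., [3]). Add variables $e_m\ge0$ to (1), with

$$x_m+e_m\le\overline Cy_m,\qquad x_m+e_m-x_{m^-}\le V_{t(m)}y_{m^-}+\overline V(1-y_{m^-}).$$

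Let $P^+$ be the convex hull of the resulting set. Proposition 4 applies to this set with the same proof.

Linear optimization over $P^+$ on a fan is still polynomial. Depending on the sign of its cost, $e_m$ is set to zero or to its largest feasible value. For two consecutive online nodes, that value is $\min\{\overline C,x_{m^-}+V_{t(m)}\}-x_m$. In the proof of Proposition 1, this adds at most one convex kink per period.

**Theorem 3.** *Let $\underline C=1$, $\overline V=\overline C=3$, and $L=\ell=1$. If $V_t=1$ for all $t$, then $\operatorname{xc}(P^+)=O(N)$ on every tree. For every $\eta\in(0,1/2)$, there are fans with all $V_t\in[1-\eta,1]$ and $\operatorname{soc}(P^+)\ge2^{\Omega(\sqrt N)}$, where the implied constant does not depend on $\eta$.*

*Proof.* Suppose $V_t=1$ for all $t$, and fix $(y,u)$. The constraints on the quantities $x_m$ and $x_m+e_m$ are bounds and difference constraints with integer right-hand sides. All extreme points are therefore integral. The flow formulation in Proposition 2, with the finitely many states $(x_m,e_m)$, has size $O(N)$.

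For the lower bound, take $p=37$ and a fan with $np^2$ branches that branches at its root. Put $U=1-\eta$ and $\delta=2^{-n-2}\eta$. Group the periods $2,\dots,T$ into consecutive pairs with the following ramp limits:

1. an *opening* pair $(U,U)$;
2. a *first pass* of $n+1$ pairs $(U,\,U+2^k\delta)$, for $k=0,\dots,n$;
3. a *first probe* $(1,1)$;
4. a *second pass*, identical to the first;
5. a *second probe* $(1,1)$.

Thus $T=4n+11$ and $N=O(n^2)$.

Call $(x-2)/\delta$ the *offset* of an output $x$. A pair can be run with both ramps tight in two opposite directions, either down-up or up-down. The opening pair and the probes then preserve the offset, and pair $k$ of a pass changes it by $\pm2^k$. A pass can therefore shift the offset by any odd integer of absolute value less than $2^{n+1}$.

For $\sigma\in\{\pm1\}^n$ and $j\in[n]$, define the odd integers

$$X(\sigma)=\sum_{k=1}^n\sigma_k2^{k-1},\qquad\theta_j(\sigma)=\sum_{k=j}^n\sigma_k2^{k-1}+2^{j-1}-1.$$

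Both have absolute value less than $2^n$. As $\sigma_1,\dots,\sigma_{j-1}$ vary, $X(\sigma)$ runs through the odd integers in $(\theta_j(\sigma)-2^j,\,\theta_j(\sigma)]$.

Let *pattern* $(j,\sigma)$ be the following sequence of tight ramps:

- run the opening pair down-up;
- shift the offset by $-\theta_j(\sigma)$ in the first pass;
- run the first probe up-down;
- shift the offset by $2^j-1$ in the second pass;
- run the second probe down-up.

This pattern depends only on $j$ and $\sigma_j,\dots,\sigma_n$. The first probe respects the output bounds only if it starts at an offset at most zero, and the second only if it starts at an offset at least zero. The pattern thus forces the offset of $x_r$ into

$$[\theta_j(\sigma)-2^j+1,\ \theta_j(\sigma)].\tag{5}$$

Let $\zeta^j$ be $\zeta$ with its $j$th sign reversed. Let $\epsilon_t=1$ if pattern $(j,\zeta^j)$ ramps down in period $t$, and $\epsilon_t=-1$ otherwise. With $m_t$ the node of branch $(j,s)$ in period $t$, define

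$$h_{\zeta js}=(1-y_r)+\big(2Uy_{m_2}-e_{m_2}+3u_{m_2}\big)+\sum_{t=3}^T\big(\kappa_{m_t}+D_{m_t}(\epsilon_t)\big).$$

The middle term is zero if $m_2$ is offline, and positive if the generator starts up at $m_2$. If $r$ and $m_2$ are both online, then $e_{m_2}\le x_r+U-x_{m_2}\le2U$. In that case the middle term is nonnegative, and it vanishes only if $x_{m_2}=x_r-U$. Hence $h_{\zeta js}\ge0$ on the feasible set.

To verify (A), note that $h_{\zeta js}=0$ and $y[j,s]=1$ force the branch to follow pattern $(j,\zeta^j)$. By (5), the offset of $x_r$ lies in $(\theta_j(\zeta^j)-2^j,\,\theta_j(\zeta^j)]$. This interval is the union of the intervals $(X(\sigma)-2,\,X(\sigma)]$ over all $\sigma$ with $\operatorname{top}(\sigma,\zeta)=j$. The numbers $X(\sigma)$ are distinct odd integers, so these unions are disjoint for distinct $j$.

To verify (B), put the root online with offset $X(\sigma)$, and keep the branches outside $Y$ offline. Let each branch $(j,s)\in Y$ follow pattern $(j,\sigma)$, with reserve $2U$ at its first node. Set all other reserves to zero.

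Between pairs, the offset has absolute value less than $2^{n+2}$, so the output lies in $[2-\eta,2+\eta]$. A move of size $U$ from such an output stays in $[1,3]$, and the reserve $2U$ is feasible. The probes are feasible because $X(\sigma)$ lies in (5).

On offline branches, $h_{\zeta js}=0$. If $\operatorname{top}(\sigma,\zeta)=j$, then patterns $(j,\sigma)$ and $(j,\zeta^j)$ coincide, so $h_{\zeta js}=0$ on an online branch $(j,s)$ too. Proposition 4 now gives $\operatorname{soc}(P^+)\ge2^{n/2-1}/(7n\log37)$. ∎

## 5 Conclusion

The enumeration of generation levels in the stochastic single-UC formulation of [10] cannot be removed. On a fan, each objective needs only polynomially many levels. Nevertheless, an exact linear or second-order cone formulation must in the worst case be almost as large as the whole grid. One branching node suffices for this, and with spinning reserve the ramp limits can be arbitrarily close to constant.

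Three cases remain open. Our proofs do not cover general semidefinite formulations. Without reserve, they do not cover nearly constant ramp limits. Finally, they use $\overline V>\underline C+V_t$ in the period after branching, which the model of [10] allows but some other models, such as [6], exclude.

## References

[1] T. Bacci, A. Frangioni, C. Gentile, and K. Tavlaridis-Gyparakis. New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research* 72, 2024.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89, 1998.

[3] M. Carrión and J. M. Arroyo. A computationally efficient mixed-integer linear formulation for the thermal unit commitment problem. *IEEE Transactions on Power Systems* 21, 2006.

[4] M. Conforti, M. Di Summa, F. Eisenbrand, and L. A. Wolsey. Network formulations of mixed-integer programs. *Mathematics of Operations Research* 34, 2009.

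[5] P. Damcı-Kurt, S. Küçükyavuz, D. Rajan, and A. Atamtürk. A polyhedral study of production ramping. *Mathematical Programming* 158, 2016.

[6] M. B. Elgersma, K. I. Aardal, M. M. de Weerdt, and G. Morales-España. Tight formulations for unit commitment with different levels of details, Part I. arXiv:2607.07421, 2026.

[7] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175, 2019.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62, 2015.

[9] A. Frangioni and C. Gentile. Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research* 54, 2006.

[10] Y. Guan, K. Pan, and K. Zhou. Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042, 2016.

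[11] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53, 2015.

[12] B. Knueven, J. Ostrowski, and J. Wang. The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing* 30, 2018.

[13] A. Maksimenko. Complexity of LP in terms of the face lattice. arXiv:1410.7082, 2014.

[14] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38, 1990.

[15] K. Pan and Y. Guan. Strong formulations for multistage stochastic self-scheduling unit commitment. *Operations Research* 64, 2016.

[16] S. Pineda, R. Fernández-Blanco, and J. M. Morales. Time-adaptive unit commitment. *IEEE Transactions on Power Systems* 34, 2019.

[17] D. Rajan and S. Takriti. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report, 2005.

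[18] T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, 2017.

[19] B. Tian, K. Pan, and C.-L. Li. A polyhedral study on unit commitment with a single type of binary variables. arXiv:2602.22058, 2026.

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43, 1991.
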